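# How Much Replay Is Enough? Minimax Rates for Resampled Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay can be modeled as a resampled $U$- or $V$-statistic: a learner is run on $B$ batches of $k$ stored trajectories, and its outputs are averaged. Existing theory for this model does not say whether reusing data can improve a rate of convergence. We determine the minimax risk of the model for nonparametric policy evaluation, up to logarithmic factors, over all learners and all data-independent replay schedules. Suppose that the buffer holds $n$ trajectories of $L$ steps in dimension $d$, the value function has smoothness $s>d/4$, and the transition density has smoothness $\beta$ in the next state. Disjoint batches attain the full-data rate exactly when $k$ is at least of order $n^{ds/((2s+d)(s+L\beta))}$, up to logarithms. With polynomially smaller batches, every estimator without replay loses a power of $n$, and we give the replay ratio that is necessary and sufficient to remove the loss. Uniform replay of a multilevel temporal difference learner attains the bound, and it recovers the full-data rate even with batches of polylogarithmic size.

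## 1 Introduction

Reinforcement learning algorithms often keep their data in a buffer and return to it many times (Lin 1992; Mnih et al. 2015). The user must choose the batch size, the number of batches, and the length of the stored sequences. These choices affect performance and are mostly made by experiment (Fedus et al. 2020).

Han, Dai, and Zhu (2025) made this question precise by modeling replay as a resampled $U$- or $V$-statistic. For learners such as least-squares temporal difference (LSTD), they show that the variance of the plug-in estimator minus that of the replayed estimator has a nonnegative lower limit. Both variances tend to zero, however, and their expansions have the same leading term. It therefore remains open whether replay is ever necessary, how much of it is needed, and which learner should be replayed.

We answer these questions for policy evaluation on a continuous state space. Put $N_0=n^{d/(2s+d)}$, and define $N_1,N_2,\dots$ by
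$$N_i^{\,s+\beta}\,k^{(L-1)\beta}=N_{i-1}^{\,s}.$$
Up to logarithms, the smallest number of batches with which any learner attains the full-data rate is
$$B^*=\frac nk\prod_{i\ge1}\max\Big\{1,\frac{N_i}{k}\Big\}.$$
The factor $n/k$ is one pass through the buffer, and the product is the number of times that each trajectory must be reused. We also find the minimax rate for every smaller $B$.

This need for replay comes from the Bellman equation. In regression with a known design, the projection estimator is an optimal average of one-point statistics, so replay cannot improve the rate. A value function instead depends on paths longer than those in the buffer. The learner must join trajectories that pass close to each other, and it can join only trajectories that share a batch. Replay supplies new combinations of the same data.

The full-data rates for nonparametric policy evaluation are known (Chen and Qi 2022; Duan, Wang, and Wainwright 2024). For averages over disjoint batches, Zhang, Duchi, and Wainwright (2015) proved optimal rates for kernel ridge regression. Shang and Cheng (2017) and Liu, Shang, and Cheng (2018) found sharp limits on the number of batches for that learner. Patil, Du, and Kuchibhotla (2023) compared overlapping and disjoint batches for ridge regression. These batch results concern specified learners, whereas our lower bound covers every learner. Sequential replay, which carries an iterate from one batch to the next (e.g., Nakul, Li, and Pananjady 2026), is a different model and is not covered here.

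Our proofs use several older ideas. The learner combines the Mori–Zwanzig expansion (Mori 1965) with multilevel Monte Carlo and multilevel Picard iteration (Heinrich 1998; Giles, Jentzen, and Welti 2019). Truncating higher-order $U$-statistics across resolutions also appears in Robins et al. (2008). The lower bound uses the second-moment method for random signs (Ingster and Suslina 2003) and signed combinations of priors, as in Lepski, Nemirovski, and Spokoiny (1999). Its main step takes the weights of this combination from the sparse-grid formula of Smolyak (1963).

Section 2 defines the model. Section 3 states the results, and Section 4 evaluates them in examples. Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Background

**Experience Replay.** The buffer $\mathcal D_n=\{Z_1,\dots,Z_n\}$ holds i.i.d. trajectories $Z=(X_0,\dots,X_L)$ generated by a fixed policy. A *replay estimator* with batch size $k$ and replay ratio $B$ has the form
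$$\hat V=\frac1B\sum_{b=1}^B h^{(b)}\big((Z_i)_{i\in I_b}\big),\qquad |I_b|\le k. \tag{1}$$
The learners $h^{(b)}$ are arbitrary square-integrable statistics whose values are functions on the state space. The learners and the index sets may depend on a random seed that is independent of the data. Estimation *without replay* uses $B=n/k$ disjoint batches.

**Connection to Resampled Statistics.** Suppose that a single learner $h_k$ is applied to $B$ independent uniform samples of size $k$ from the buffer. Sampling without replacement within each batch gives the resampled $U$-statistic $\hat V_U$. Sampling with replacement gives the resampled $V$-statistic $\hat V_V$. Both have the form (1), as do reshuffled epochs, block designs, and averages with signed weights.

**Learning Target.** The state space is the torus $\mathbb S=\mathbb R^d/\mathbb Z^d$, and $\|\cdot\|$ denotes the $L^2(\mathbb S)$ norm or the associated operator norm. The initial state $X_0$ is uniform. The transition density $p(x'|x)$ is unknown, and $Pv(x)=\int p(x'|x)v(x')\,dx'$. As in Han, Dai, and Zhu (2025), the reward function $r$ is given. For $\gamma\in(0,1)$, the target is
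$$V=\sum_{a\ge0}\gamma^aP^ar .$$
Fix $s,\beta>0$ and $K\ge2$. With $C^s$ the usual Hölder space, let $\mathcal M$ be the set of pairs $(p,r)$ such that
$$|r|\le1,\qquad \|V\|_{C^s}\le K,\qquad \sup_x\|p(\cdot|x)\|_{C^\beta}\le K .$$
The transition density need not be smooth in the current state. We study
$$\mathcal R(n,k,B)=\inf_{\hat V\text{ of the form (1)}}\ \sup_{\mathcal M}\ \mathbb E\|\hat V-V\|^2 .$$
Constants may depend on $d,s,\beta,\gamma,K$ and $L$.

## 3 Main Results

### 3.1 Theoretical Guarantees

**The Minimax Rate.** Put
$$\omega=\frac{s}{s+\beta},\qquad D_j=1+\omega+\dots+\omega^{j-1}.$$
For real $N\ge1$ and $k\ge2$, define the nonincreasing sequence
$$N_0=N,\qquad N_i^{\,s+\beta}k^{(L-1)\beta}=N_{i-1}^{\,s}. \tag{2}$$
Explicitly, $N_i=(Nk^{L-1})^{\omega^i}k^{1-L}\le N^{\omega^i}$. Let
$$\Sigma_k(N)=\frac Nk\prod_{i\ge1}\max\Big\{1,\frac{N_i}k\Big\}=\max_{j\ge1}\frac{N^{D_j}}{k^{Lj-(L-1)D_j}} .$$
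This quantity will be the variance that a learner pays on one batch for a squared bias of order $N^{-2s/d}$. Balancing that squared bias against $N/n$ and $\Sigma_k(N)/B$ gives
$$\Psi(n,k,B)=\max\Big\{n^{-\frac{2s}{2s+d}},\ \max_{j\ge1}\big(Bk^{Lj-(L-1)D_j}\big)^{-\frac{2s}{2s+dD_j}}\Big\}.$$

**Theorem 1 (Minimax Rate of Experience Replay).** *Let $s>d/4$ and $\eta>0$. There is a constant $C$, depending also on $\eta$, such that for all large $n$, all $n^\eta\le k\le n$ and all $B\ge1$,*
$$(\log n)^{-C}\,\Psi(n,k,B)\le\mathcal R(n,k,B)\le(\log n)^{C}\,\Psi(n,k,B).$$
*The upper bound is attained by both $\hat V_U$ and $\hat V_V$ with the learner of Algorithm 1.*

The term $j=1$ reflects that at most $Bk$ trajectories are read. The term of index $j$ is the cost of finding $j$ trajectories in one batch that join into a chain. The condition $s>d/4$ includes the range $s>d/2$ used for reproducing kernel methods.

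**An Optimal Learner.** Let $\Pi_m$ be the projection onto trigonometric polynomials of degree at most $m$ in each coordinate, and let $\mathcal K_m$ be its convolution kernel. Fix a base resolution $m_0$, and write
$$\Pi=\Pi_{m_0},\qquad Q=I-\Pi,\qquad G=\gamma P.$$
Iterating the identity $V=(r+G\Pi V)+GQV$ shows that $V$ is a fixed point of
$$F(v)=\sum_{a=0}^{L-1}(GQ)^a(r+G\Pi v)+(GQ)^Lv. \tag{3}$$
In this backup, the fine-scale part of $v$ passes through the small operator $GQ$ a total of $L$ times.

To estimate $F(v)$, substitute $Q=I-\Pi$. Then $\Pi_mF(v)$ is a signed sum of a bounded number of products
$$(\Pi_mG^{a_1})(\Pi G^{a_2})\cdots(\Pi G^{a_i})\,w,\qquad w\in\{r,v,\Pi v\},$$
each with at most $L$ factors and with exponents in $\{0,\dots,L\}$. Take $L$ disjoint groups of $k'$ trajectories. In each product, estimate the $i$th factor from the $i$th group, using
$$\widehat{\Pi_mG^a}\,w=\frac{\gamma^a}{k'}\sum_{Z\in\text{group}}\mathcal K_m(\cdot-X_0)\,w(X_a)$$
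with $m_0$ in place of $m$ for the inner factors. Call the result $\Pi_m\hat F(v)$. It is unbiased and affine in $v$, and the definitions for different $m$ are consistent under projection.

For an output resolution $m$, set
$$m_0=\min\big\{m,\lfloor(k/\log^4n)^{1/d}\rfloor\big\},\qquad m_\ell=2^\ell m_0,$$
$$\lambda=\tfrac{1+\gamma}2,\qquad\delta=m_0^{-(L-1)\beta},\qquad\Lambda=\log^2n .$$
The frequency bands are $\Delta_0=\Pi$ and $\Delta_\ell=\Pi_{m_\ell}-\Pi_{m_{\ell-1}}$. Their lags are
$$g_0=1,\qquad g_\ell=\Big\lceil\log_{1/\lambda}\frac{m_\ell^\beta}{\delta\Lambda}\Big\rceil\quad(\ell\ge1).$$

> **Algorithm 1: Multilevel Temporal Difference Learner $h_k$**
>
> 1. **Input:** a batch of $k$ trajectories and a resolution $m$.
> 2. Let $t_*$ be the largest integer with $\lambda^{t_*}\ge m^{-s}$.
> 3. Form $\hat F_1,\dots,\hat F_{t_*+1}$ from disjoint groups of size $k'=\lfloor k/(L(t_*+1))\rfloor$.
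> 4. Set $v_t=0$ for $t\le0$.
> 5. For $t=1,\dots,t_*$, let $\ell_t$ be the least $\ell\ge0$ with $\delta m_\ell^{-s-\beta}\le\lambda^t$, and set
> $$v_t=\sum_{\ell=0}^{\ell_t}\Delta_\ell\hat F_t(v_{t-g_\ell}).$$
> 6. **Output:** $h_k=\Pi_m\hat F_{t_*+1}(v_{t_*})$.

Finer bands are computed from older iterates, which have more bias and less variance. For $\hat V_V$, run the algorithm with batch size $\lfloor k/4\rfloor$ on the first distinct trajectories in the batch, and return zero if there are too few.

**Theorem 2 (Risk of Uniform Replay).** *Let $s,\beta>0$, and put $C_0=5+2d/\beta$, $\kappa=k/(\log n)^{C_0}$ and $N=m^d$. Suppose that $n$ is large, $k\le n$, $\kappa\ge2$, and $(\log n)^{C_0}\le N\le n^{d/(2s+d)}$. Then $\hat V_U$ and $\hat V_V$ satisfy*
$$\sup_{\mathcal M}\mathbb E\|\hat V-V\|^2\le C\Big(N^{-2s/d}+\frac{N\log^3n}n+\frac{\Sigma_\kappa(N)}B\Big).$$
*The same bound holds for an average over $B\le n/k$ disjoint batches.*

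### 3.2 Applications to the Choice of Replay Parameters

**Replay Ratio.** Define $B^*=(n/k)\prod_{i\ge1}\max\{1,N_i/k\}$, using (2) with $N=n^{d/(2s+d)}$.

**Corollary 3.** *Under the conditions of Theorem 1:*

1. *If $B\ge B^*$, uniform replay attains the rate $n^{-2s/(2s+d)}$ up to logarithms.*
2. *If $B\le n^{-a}B^*$ for a fixed $a>0$, every replay estimator misses that rate by a power of $n$.*
3. *We have $B^*=n/k$ if and only if $k\ge k^*:=n^{ds/((2s+d)(s+L\beta))}$.*

Thus replay improves the optimal rate by a power of $n$ precisely when $k$ is polynomially smaller than $k^*$. No data-independent schedule improves on uniform replay by more than logarithmic factors.

**Trajectory Length.** In $k^*$, storing $L$ steps has the same effect as multiplying $\beta$ by $L$. A buffer of two-step trajectories can therefore have a better rate than a buffer of independent transitions, although it holds only twice as many transitions.

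**Very Small Batches.** Put $D_\infty=1+s/\beta$.

**Corollary 4.** *Let $s>d/4$, $k\ge2(\log n)^{C_0}$ and $k=n^{o(1)}$. Then*
$$\mathcal R(n,k,B)=n^{o(1)}\max\big\{n^{-\frac{2s}{2s+d}},\ B^{-\frac{2s}{2s+dD_\infty}}\big\}.$$
*Moreover, $\mathcal R(n,k,B)\ge e^{-Ck}$ for all $n,k,B$.*

A polynomial replay ratio therefore makes polylogarithmic batches sufficient. No replay ratio suffices when $k=o(\log n)$.

**Comparison with LSTD.** The LSTD matrix for $q$ fixed basis functions is invertible on a batch only if $q\le Lk$. The averaged estimator lies in the span of those functions. Its worst-case risk is at least $ck^{-2s/d}$ for every $B$, because the Kolmogorov $q$-width of a Hölder ball in $L^2$ has order $q^{-s/d}$. Algorithm 1 can use far more basis functions than observations. Its variance on a single batch may diverge, and replay averages that variance away.

## 4 Numerical Examples

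Table 1 evaluates the formulas for $d=s=\beta=1$. No simulation is involved. In every row, $B^*$ batches give the full-data rate $n^{-2/3}$.

| Batch size $k$ | $L$ | Replayed LSTD, at best | Best learner without replay | $B^*$ |
|---|---|---|---|---|
| $n^{1/8}$ | 1 | $n^{-1/4}$ | $n^{-9/14}$ | $n^{11/12}$ |
| $n^{1/8}$ | 2 | $n^{-1/4}$ | $n^{-2/3}$ | $n^{7/8}$ |
| $n^{1/12}$ | 1 | $n^{-1/6}$ | $n^{-13/21}$ | $n$ |
| $n^{1/12}$ | 2 | $n^{-1/6}$ | $n^{-9/14}$ | $n^{23/24}$ |
| polylogarithmic | any | $n^{-o(1)}$ | $n^{-1/2}$ | $n^{4/3}$ |

*Table 1: Risks and critical replay ratios, up to factors $n^{o(1)}$.*

## 5 Conclusion

We have found the minimax rate of resampled policy evaluation as a function of buffer size, batch size, replay ratio and trajectory length. Below an explicit batch size, replay is necessary for the optimal rate, and uniform replay is an optimal schedule.

The logarithmic factors are not sharp, the learner is tuned to $s$ and $\beta$, and the lower bound is proved only for $s>d/4$. We also assume independent trajectories with a known initial distribution. Prioritized replay lies outside the lower bound, since a data-dependent schedule could deliberately place nearby trajectories in the same batch.

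# Appendix

Appendix A proves Theorem 2. Appendix B proves Theorem 1, and Appendix C derives the corollaries. For a random function $h$, we write $\operatorname{Var}(h)=\mathbb E\|h-\mathbb Eh\|^2$.

## A Proof of Theorem 2

The hypotheses give $m_0^\beta>\Lambda$, so every lag is at least one. They also give $t_*=O(\log n)$ and $k'\ge ck/\log n\ge m_0^d$. For $t\le t_*$ we have $m_{\ell_t}\le2m$, so each iterate uses $O(\log n)$ bands.

### A.1 Operator Bounds

Jackson's inequality states that $\|(I-\Pi_\mu)f\|\le C\mu^{-\alpha}\|f\|_{C^\alpha}$. Applying it to $V$ and to $p(\cdot|x)$ gives
$$\|(I-\Pi_\mu)V\|\le C\mu^{-s},\qquad\|G(I-\Pi_\mu)\|\le C\mu^{-\beta}.$$
For $a\ge1$, the kernel of $P^a$ is bounded by $K$. Hence $\|G^a\|\le K\gamma^a$, and every $X_a$ has density at most $K$.

Let $T$ be the linear part of $F$. By (3),
$$T\Pi=\sum_{a<L}(GQ)^aG\Pi,\qquad T(I-\Pi_\mu)=(GQ)^{L-1}G(I-\Pi_\mu)\quad(\mu\ge m_0).$$
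Consequently,
$$\|T\Pi-G\|\le Cm_0^{-\beta},\qquad\|T(I-\Pi_\mu)\|\le C\delta\mu^{-\beta}\quad(\mu\ge m_0). \tag{4}$$

Fix $\rho\in(\gamma,\lambda)$. The norm $\|v\|_\circ=\sum_{a\ge0}\rho^{-a}\|G^av\|$ is equivalent to $\|v\|$, uniformly over $\mathcal M$, and $\|G\|_\circ\le\rho$. By (4) and the choice of lags,
$$\sum_{\ell=0}^{\ell_t}\lambda^{-g_\ell}\|T\Delta_\ell\|_\circ\le\frac{\rho+Cm_0^{-\beta}}\lambda+\frac{C\log n}\Lambda\le1-c \tag{5}$$
for large $n$.

Since $\|\mathcal K_\mu\|^2=(2\mu+1)^d$, the estimate of $\Pi_\mu G^aw$ has variance at most $C\mu^d\|w\|^2/k'$. The factors of each product in $\hat F$ are independent, and all but the outermost have resolution $m_0$, with $m_0^d\le k'$. Applying the law of total variance one factor at a time gives, for fixed $v$ and $\mu\ge m_0$,
$$\mathbb E\|\Pi_\mu(\hat F(v)-F(v))\|^2\le C\,\frac{\mu^d\log n}{k}\,(1+\|v\|^2). \tag{6}$$

### A.2 Bias

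Put $\bar v_t=\mathbb Ev_t$ and $e_t=F(\bar v_t)-V=T(\bar v_t-V)$. The map $\hat F_t$ is independent of the earlier iterates, so
$$\bar v_t=\sum_{\ell\le\ell_t}\Delta_\ell(V+e_{t-g_\ell}),\qquad e_t=\sum_{\ell\le\ell_t}T\Delta_\ell e_{t-g_\ell}-T(I-\Pi_{m_{\ell_t}})V .$$
The last term has norm at most $C\delta m_{\ell_t}^{-s-\beta}\le C\lambda^t$. For $t\le0$, the error $e_t=-TV$ is bounded. Induction in $\|\cdot\|_\circ$, using (5), gives $\|e_t\|\le C\min\{1,\lambda^t\}$.

The bands are orthogonal, and $\mathbb Eh_k=\Pi_m(V+e_{t_*})$. Therefore
$$\|\bar v_t\|^2\le C\log n,\qquad\|\mathbb Eh_k-V\|^2\le CN^{-2s/d}. \tag{7}$$

### A.3 Variance on One Batch

Put $x_t=v_t-\bar v_t$ and $S_t=1+\mathbb E\|v_t\|^2$. Then
$$x_t=\sum_{\ell\le\ell_t}\Delta_\ell Tx_{t-g_\ell}+\xi_t,\qquad\xi_t=\sum_{\ell\le\ell_t}\Delta_\ell(\hat F_t-F)(v_{t-g_\ell}).$$
Define
$$\nu_t=\frac{\log^2n}k\ \max_{1\le u\le t,\ \ell\le\ell_u}m_\ell^d\,S_{u-g_\ell}.$$
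By (6), $\mathbb E\|\xi_u\|^2\le C\nu_t$ for $u\le t$. Apply $T$ to the recursion for $x_u$. Minkowski's inequality and (5) then give $\mathbb E\|Tx_u\|^2\le C\nu_t$ for $u\le t$. Substituting this back, and using (7) and the orthogonality of the bands, we obtain
$$S_t\le C_1(1+\nu_t)\log n,\qquad\operatorname{Var}(h_k)\le C\,\frac{N\log^2n}k\max_{t\le t_*}S_t. \tag{8}$$

To solve this recursion, for $z>0$ put $z_0=z$ and $z_i=(\Lambda\delta z_{i-1})^\omega$, and let
$$\Theta(z)=\prod_{i\ge1}\max\{1,z_i^{1/s}/m_0\}^d .$$
The product is finite because $z_i^{1/s}\to(\Lambda\delta)^{1/\beta}<m_0$. Each $\log z_i$ is affine and increasing in $\log z$, so $\log\Theta$ is convex and nondecreasing in $\log z$. We claim that
$$(\mu/m_0)^d\,\Theta(\Lambda\delta\mu^{-\beta}z)\le\Theta(z)\qquad\text{for }m_0\le\mu\le z_1^{1/s}. \tag{9}$$
By convexity in $\log\mu$, it suffices to check the endpoints. At $\mu=m_0$, the claim follows from $\Lambda\delta m_0^{-\beta}\le1$. At $\mu=z_1^{1/s}$, the argument of $\Theta$ on the left is $z_1$, and (9) is an equality.

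We now show by induction that $S_t\le2C_1\Theta(\lambda^{-t})\log n$. This is clear for $t\le0$. Let $1\le u\le t$ and $1\le\ell\le\ell_u$, and put $\mu=m_{\ell-1}$. The definitions of $\ell_u$ and $g_\ell$ give
$$\mu^{s+\beta}<\delta\lambda^{-u},\qquad\lambda^{g_\ell}\le\Lambda\delta\mu^{-\beta}.$$
Thus (9) applies with $z=\lambda^{-u}$, and the induction hypothesis yields
$$(m_\ell/m_0)^dS_{u-g_\ell}\le2^{d+1}C_1\Theta(\lambda^{-t})\log n .$$
The same bound holds for $\ell=0$ by monotonicity. Since $m_0^d\le k/\log^4n$, it follows that $\nu_t\le\Theta(\lambda^{-t})$ for large $n$. Now (8) completes the induction.

It remains to bound $\Theta(m^s)$. If $m_0=m$, it equals one. Otherwise put $\Lambda_1=\Lambda^{d/\beta}$, so that $m_0^d\ge\Lambda_1\kappa$. For $z=m^s$, the numbers $Y_i=z_i^{d/s}/\Lambda_1$ satisfy
$$Y_0\le N,\qquad Y_i^{s+\beta}(m_0^d)^{(L-1)\beta}=Y_{i-1}^s .$$
Hence $Y_i\le N_i$, where $N_i$ is defined by (2) with $\kappa$ in place of $k$. It follows that $z_i^{d/s}/m_0^d\le N_i/\kappa$. In both cases, (8) gives
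$$\operatorname{Var}(h_k)\le C\,\Sigma_\kappa(N). \tag{10}$$
Together with (7), this proves the statement for disjoint batches.

### A.4 Replay

Let $U$ be the average of $h_k$ over all ordered $k$-tuples of distinct buffer entries. The batches are i.i.d. given the buffer, so
$$\mathbb E\|\hat V_U-V\|^2\le\|\mathbb Eh_k-V\|^2+\operatorname{Var}(U)+\operatorname{Var}(h_k)/B .$$

To bound $\operatorname{Var}(U)$, let $\tilde h$ be the output of Algorithm 1 on the whole buffer, with groups of size $\lfloor n/(L(t_*+1))\rfloor$ and all other parameters unchanged. The bounds (8) hold for $\tilde h$ with $n$ in place of $k$, both there and in $\nu_t$. Since $m_\ell^d\le2^dN\le2^dn^{d/(2s+d)}$, they give $S_t\le2C_1\log n$ and
$$\operatorname{Var}(\tilde h)\le CN\log^3n/n.$$

The output of the algorithm is affine in the empirical measure of each group separately. Thus $\tilde h$ is the average of $h_k$ over all choices of $k'$ members from each large group. Averaging $\tilde h$ over the orderings of the buffer therefore gives $U$. By Jensen's inequality, $\operatorname{Var}(U)\le\operatorname{Var}(\tilde h)$, which proves the bound for $\hat V_U$.

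For sampling with replacement, each draw is a repeat with probability at most $1/4$ until $\lfloor k/4\rfloor$ distinct entries have appeared. By Hoeffding's inequality, a batch has too few distinct entries with probability $q\le e^{-k/2}\le1/n$. Otherwise the retained entries form a uniform sample without replacement. Given the buffer, the mean of $\hat V_V$ is thus $(1-q)U$, with $U$ defined for batch size $\lfloor k/4\rfloor$. Its expected conditional variance is at most
$$\big(\mathbb E\|h_{\lfloor k/4\rfloor}-V\|^2+qK^2\big)/B.$$
The preceding bounds hold at this batch size with the same $\kappa$, because $C_0$ leaves a spare factor of $\log n$. This proves Theorem 2. ∎

## B Proof of Theorem 1

In this section, constants may also depend on $\eta$. Define $N$ by $N^{-2s/d}=\Psi(n,k,B)$. Then $k^c\le N\le n^{d/(2s+d)}$ and $\Sigma_k(N)/B\le N^{-2s/d}$.

Since $N_i\le n^{\omega^i}$ and $k\ge n^\eta$, only a bounded number of factors in $\Sigma_k(N)$ and $\Sigma_\kappa(N)$ differ from one. Hence $\Sigma_\kappa(N)\le(\log n)^C\Sigma_k(N)$. Theorem 2 with $m=\lfloor N^{1/d}\rfloor$ gives the upper bound.

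For the lower bound, fix a replay estimator with worst-case risk $\varepsilon^2<\infty$. We begin with two lemmas.

### B.1 Two Lemmas

Let $\mathbb P_0$ be the law under which all states are independent and uniform.

**Lemma 1.** *For every statistic $Y$ of the form (1), there is a statistic $H$ of $k$ trajectories such that $\mathbb EH=\mathbb EY$ under every bounded transition density, and $\mathbb E_0\|H\|^2\le B\,\mathbb E_0\|Y\|^2$.*

*Proof.* First fix the seed. Let $Y=\sum_If_I(Z_I)$ be the orthogonal decomposition of Hoeffding (1948) under $\mathbb P_0$. The component $f_I$ vanishes unless $I$ lies in some batch. Thus at most $B\binom ka$ components of order $a$ are nonzero.

Let $\bar f_a$ be the sum of their symmetrizations, regarded as one function of $a$ arguments, and set
$$H=\sum_{a=0}^k\binom ka^{-1}\sum_{I\subset\{1,\dots,k\},\,|I|=a}\bar f_a(Z_I).$$
The means of $H$ and $Y$ agree under each of the i.i.d. laws in question. By orthogonality and the Cauchy–Schwarz inequality,
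$$\mathbb E_0\|H\|^2=\sum_a\binom ka^{-1}\mathbb E_0\|\bar f_a\|^2\le B\sum_I\mathbb E_0\|f_I\|^2=B\,\mathbb E_0\|Y\|^2 .$$
Finally, average $H$ over the seed and apply Jensen's inequality. ∎

The second lemma is the property of Smolyak's formula that we need. Write $|y|=\sum_iy_i$.

**Lemma 2.** *For each integer $a\ge0$, there is a linear functional $\mathcal A_a$ on functions on $\{y\in\mathbb N_0^L:|y|\le a\}$ such that $\mathcal A_a1=1$ and the following holds. If $f$ depends only on the coordinates in a nonempty set $\mathcal C$, then*
$$|\mathcal A_af|\le C(a+1)^{L-1}\max\Big\{|f(y)|:\ |y|\le a,\ \sum_{i\in\mathcal C}y_i>a-L\Big\}.$$

*Proof.* Let $\nabla_i$ be the backward difference in coordinate $i$, with $f$ extended by zero at negative coordinates. Put
$$\mathcal A_af=\sum_{|y|\le a}\nabla_1\cdots\nabla_Lf(y).$$
If $f$ does not depend on $y_i$, only the terms with $y_i=0$ remain. Hence $\mathcal A_a1=1$, and for $f$ as in the statement,
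$$\mathcal A_af=\sum_{y\in\mathbb N_0^{\mathcal C},\,|y|\le a}f(y)\sum_{e\in\{0,1\}^{\mathcal C}}(-1)^{|e|}\,\mathbf 1\{|y|+|e|\le a\}.$$
The inner sum is bounded, and it vanishes when $|y|\le a-|\mathcal C|$. At most $C(a+1)^{L-1}$ points remain. ∎

### B.2 The First Two Terms of $\Psi$

The estimator reads at most $n'=\min\{n,Bk\}$ trajectories, selected independently of the data. Let $r$ be a small smooth bump with mean zero. Let $u$ be a signed sum of order $\mu^d$ disjoint mean-zero bumps of width $1/\mu$, supported away from $r$. For
$$p(x'|x)=1+c\mu^{-s}u(x)r(x'),$$
the value function is $V=r+c\gamma\mu^{-s}\|r\|^2u$. The pair $(p,r)$ belongs to $\mathcal M$ when $c$ is small.

The laws of $n'$ trajectories under sign patterns that differ in one place have Kullback–Leibler divergence at most $Cc^2n'\mu^{-2s-d}$. Take $\mu=(n')^{1/(2s+d)}$. Assouad's lemma (Tsybakov 2009, Chapter 2) gives
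$$\varepsilon^2\ge c'(n')^{-2s/(2s+d)}.$$
This proves the lower bound when $\Psi$ equals its first term or its term with $j=1$.

In the remaining case, there is a bounded integer $j\ge2$ such that the sequence (2) satisfies
$$N_0\ge\dots\ge N_{j-1}\ge k,\qquad B\prod_{b=0}^{j-1}\frac k{N_b}=N^{2s/d}. \tag{11}$$
In particular, $B\le k^C$.

### B.3 A Chain of Hidden Layers

We construct models in which the reward affects a fine-scale part of $V$ through a chain of $J=(j-1)L$ hidden patterns.

Choose a smooth compactly supported $\psi$ with $\sum_{a\in\mathbb Z^d}\psi(x-a)^2=1$. Choose a small nonzero smooth bump $\chi$, and points $z_i,z_i'$ for $0\le i\le J+1$, so that the corresponding translates of $\chi$ have disjoint supports. Given numbers $M_0,\dots,M_J\ge k$ and independent uniform signs $\sigma_{i,a}$, put
$$f_i(x)=\chi(x)\sum_a\sigma_{i,a}\psi(M_i^{1/d}x-a)\quad(i\le J),\qquad f_{J+1}=\chi,$$
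$$u_i=f_i(\cdot-z_i)-f_i(\cdot-z_i').$$
The functions $u_i$ have mean zero and disjoint supports. By scaling $\chi$, we ensure that $|u_i|\le1$ and $\|u_{J+1}\|_{C^s}\le1$.

For $i\le J$, let $\Gamma_i(x,x')=\mathbb E_\sigma u_i(x)u_i(x')$. We use four properties.

- **(a)** $\|u_i\|_{C^\alpha}\le CM_i^{\alpha/d}$ for $\alpha\in\{s,\beta\}$.
- **(b)** The diagonal $\Gamma_i(x,x)=\chi(x-z_i)^2+\chi(x-z_i')^2$ does not depend on $M_i$.
- **(c)** $\Gamma_i$ has mean zero in each argument. It is bounded and supported on a set of measure at most $C/M_i$, so $\iint\Gamma_i^2\le C/M_i$.
- **(d)** For an independent copy $u_i'$, the overlap $\rho_i=\langle u_i,u_i'\rangle$ is sub-Gaussian with variance proxy $C/M_i\le C/k$. Indeed, given $u_i'$, it is a randomly signed sum of $O(M_i)$ terms of size $O(1/M_i)$.

Divide $\{1,\dots,J\}$ into consecutive blocks $E_1,\dots,E_{j-1}$ of length $L$. Set $M_0=N$ and $M_i=2^{y_i}k$ for $1\le i\le J$. We allow every $y\in\mathbb N_0^J$ such that
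$$\sum_{i\in E_b}y_i\le a_b:=\lfloor\log_2(N_b/k)\rfloor\qquad\text{for every }b. \tag{12}$$
Then $M_i\le N_b$ for $i\in E_b$, and $\prod_{i\in E_b}M_i\le N_bk^{L-1}$. For a small constant $c_1$, we can therefore choose amplitudes $\tau_i$ such that
$$0<\tau_i\le c_1M_i^{-\beta/d},\qquad\prod_{i\in E_b}\tau_i=c_1^L(N_bk^{L-1})^{-\beta/d}.$$
Put $\tau_{J+1}=c_1N_{j-1}^{-s/d}$. By (2),
$$\prod_{i>bL}\tau_i=c_1^{J+1-bL}N_b^{-s/d}\qquad(0\le b\le j-1). \tag{13}$$

For $\theta\in[-1,1]^{J+1}$, define
$$r=u_{J+1},\qquad p(x'|x)=1+\sum_{i=1}^{J+1}\theta_i\tau_i\,u_{i-1}(x)u_i(x').$$
Then $Pu_0=0$ and $Pu_i=\theta_i\tau_i\|u_i\|^2u_{i-1}$, so
$$V=\sum_{i=0}^{J+1}u_i\prod_{l>i}\gamma\theta_l\tau_l\|u_l\|^2 .$$
By (a) and (13), all these models belong to $\mathcal M$ when $c_1$ is small. They share the same reward function.

At $\theta=0$, the law is $\mathbb P_0$ and $V=r$. Apply Lemma 1 to $\hat V-r$. The resulting statistic $H$ does not depend on $y$, $\sigma$ or $\theta$, and $\mathbb E_0\|H\|^2\le B\varepsilon^2$. Define
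$$g(\theta)=\mathbb E_\sigma\langle\mathbb E_{\sigma,\theta}H,u_0\rangle,\qquad\tau=\prod_{i=1}^{J+1}\tau_i=c_1^{J+1}N^{-s/d}.$$
The bias is at most $\varepsilon$, the layers are independent, and $\mathbb E_\sigma\|u_i\|^2=2\|\chi\|^2$. Hence, with $c_2=\gamma^{J+1}(2\|\chi\|^2)^{J+2}$,
$$|g(\theta)-c_2\tau\,\theta_1\cdots\theta_{J+1}|\le\varepsilon\qquad\text{on }[-1,1]^{J+1}. \tag{14}$$

### B.4 Isolating One Coefficient

The density of a trajectory with respect to $\mathbb P_0$ is
$$\mathcal L_\sigma=\prod_{e=0}^{L-1}p(X_{e+1}|X_e).$$
Thus $g$ is a polynomial in $\theta$. We bound it for complex $\theta$ with $|\theta_i|\le k^\zeta$, where
$$\zeta=\min\{\beta/d,\ s/d-1/4\}>0.$$
On this polydisc, $|\theta_i\tau_i|\le c_1$ for all $i$, and $|\theta_{J+1}\tau_{J+1}|\le k^{-1/4}$.

Expand $\mathbb E_0[\mathcal L_\sigma\overline{\mathcal L_{\sigma'}}]$ into its boundedly many terms. Each term factors over the independent states. In a term other than the constant $1$, consider the first and last steps at which either density contributes a perturbation.

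The state at the start of the first such step integrates to zero unless both densities use the same layer $i\le J$. In that case it contributes $\rho_i$. The state at the end of the last such step also integrates to zero unless both densities use the same layer $l$. Together with the two coefficients of that step, it contributes at most $c_1^2|\rho_l|$ in modulus if $l\le J$, and at most $k^{-1/2}$ if $l=J+1$. All other factors have modulus at most one. Therefore
$$\big|\mathbb E_0[\mathcal L_\sigma\overline{\mathcal L_{\sigma'}}]\big|\le1+Cc_1^2\sum_{i\le J}\rho_i^2+Ck^{-1/2}\sum_{i\le J}|\rho_i|,$$
with $C$ independent of $c_1$.

Since $g(\theta)=\mathbb E_0\langle H,\mathbb E_\sigma[u_0\mathcal L_\sigma^{\otimes k}]\rangle$, the Cauchy–Schwarz inequality gives
$$|g(\theta)|^2\le B\varepsilon^2\,\mathbb E_{\sigma,\sigma'}\exp\Big(Cc_1^2\sum_ik\rho_i^2+C\sum_i\sqrt k\,|\rho_i|\Big)\le CB\varepsilon^2 .$$
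The last step uses (d) and holds for small $c_1$.

By Cauchy's estimates, a coefficient of $g$ of total degree $a$ is at most $C\sqrt B\,\varepsilon k^{-\zeta a}$ in modulus. Because $B\le k^C$, there is a constant $D\ge J+1$ such that the terms of degree above $D$ sum to at most $\varepsilon$ on the real cube.

By (14), the remaining terms differ from $c_2\tau\theta_1\cdots\theta_{J+1}$ by at most $2\varepsilon$ on the cube. All norms on polynomials of degree at most $D$ in $J+1$ variables are equivalent. Hence the coefficient $g_*(y)$ of $\theta_1\cdots\theta_{J+1}$ in $g$ satisfies
$$|g_*(y)/\tau-c_2|\le C\varepsilon N^{s/d}\qquad\text{for every }y\text{ in (12)}. \tag{15}$$

### B.5 The Cost of Joining Trajectories

A batch contains $kL$ steps. A *placement* $\pi$ assigns the indices $1,\dots,J+1$ to distinct steps. Let $A_i$ and $A_i'$ be the states at the start and end of step $\pi(i)$. Expanding the likelihood and averaging over the signs gives
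$$\frac{g_*(y)}\tau=\sum_\pi\mathbb E_0\langle H,W_\pi\rangle,$$
where
$$W_\pi=\Gamma_0(\cdot,A_1)\Big[\prod_{i=1}^J\Gamma_i(A_i',A_{i+1})\Big]u_{J+1}(A_{J+1}').$$

Call $i\in\{1,\dots,J\}$ a *cut* of $\pi$ unless step $\pi(i+1)$ directly follows step $\pi(i)$ in the same trajectory. Let $W_{\mathcal C}$ be the sum of $W_\pi$ over the placements whose set of cuts is $\mathcal C$. Put $\phi_{\mathcal C}(y)=\mathbb E_0\langle H,W_{\mathcal C}\rangle$. We need three facts.

*First, every cut set meets every block $E_b$.* A block without a cut would require $L+1$ consecutive steps in one trajectory.

*Second, $\phi_{\mathcal C}$ depends only on $(y_i)_{i\in\mathcal C}$.* If $i$ is not a cut, then $A_i'$ and $A_{i+1}$ are the same variable, and (b) applies.

*Third,*
$$|\phi_{\mathcal C}(y)|^2\le CB\varepsilon^2\,\frac kN\prod_{i\in\mathcal C}2^{-y_i}. \tag{16}$$

To prove (16), note that $W_\pi=0$ if two different layers use the same state variable, since their supports are disjoint. Otherwise the factors of $W_\pi$ involve disjoint sets of variables, and (c) gives
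$$\mathbb E_0\|W_\pi\|^2\le CM_0^{-1}\prod_{i\in\mathcal C}M_i^{-1}.$$

A placement with cut set $\mathcal C$ is determined by the positions of the variables $A_{i+1}$ for $i\in\mathcal C\cup\{0\}$. There are therefore at most $(kL)^{|\mathcal C|+1}$ such placements. By (c), $W_\pi$ has mean zero in each of these variables. So $W_{\pi'}$ is orthogonal to $W_\pi$ unless all the determining variables of $\pi'$ occur in $W_\pi$. For each $\pi$, this leaves a bounded number of $\pi'$. Consequently,
$$\mathbb E_0\|W_{\mathcal C}\|^2\le C\,\frac k{M_0}\prod_{i\in\mathcal C}\frac k{M_i},$$
and (16) follows from the Cauchy–Schwarz inequality.

### B.6 Combining the Resolutions

For a single $y$, the learner could cut each block at its coarsest layer, where joining is cheapest. But (15) must hold for all $y$ at once, and Lemma 2 cancels the cheap cuts.

Apply the functional $\mathcal A_{a_b}$ to the variables of block $E_b$, for each $b$ in turn, and call the composition $\mathcal A$. Since $a_b=O(\log n)$, Lemma 2 shows that $\mathcal A1=1$ and $|\mathcal Af|\le(\log n)^C\max|f|$. By (15),
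$$c_2\le(\log n)^C\varepsilon N^{s/d}+\sum_{\mathcal C}|\mathcal A\phi_{\mathcal C}| .$$

By the first two facts, Lemma 2 applies to $\phi_{\mathcal C}$ in each block, with the nonempty set $\mathcal C\cap E_b$. It bounds $|\mathcal A\phi_{\mathcal C}|$ using only points at which
$$\sum_{i\in\mathcal C\cap E_b}y_i>a_b-L\qquad\text{for every }b.$$
At these points, (16) and (11) give
$$|\phi_{\mathcal C}(y)|^2\le CB\varepsilon^2\prod_{b=0}^{j-1}\frac k{N_b}=C\varepsilon^2N^{2s/d}.$$
There are at most $2^J$ cut sets, so $c_2\le(\log n)^C\varepsilon N^{s/d}$. Thus $\varepsilon^2\ge(\log n)^{-C}\Psi(n,k,B)$, which proves Theorem 1. ∎

## C Proofs of the Corollaries

**Proof of Corollary 3.** At $N=n^{d/(2s+d)}$, we have $B^*=N^{2s/d}\Sigma_k(N)$. Hence $\Psi=n^{-2s/(2s+d)}$ if and only if $B\ge B^*$, which proves the first claim.

At $B=B^*$, one of the terms indexed by $j$ in $\Psi$ equals the full-data rate. Dividing $B$ by $n^a$ multiplies that term by at least $n^{2as/(2s+dD_\infty)}$. This proves the second claim.

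Finally, $B^*=n/k$ if and only if $N_1\le k$. By (2), this is equivalent to $N^s\le k^{s+L\beta}$. ∎

**Proof of Corollary 4.** Since $N_i\le N^{\omega^i}$, we have $\Sigma_\kappa(N)\le N^{D_\infty}$. The upper bound follows from Theorem 2 with $N$ of order
$$\max\Big\{(\log n)^{C_0},\ \min\big\{n^{d/(2s+d)},\,B^{d/(2s+dD_\infty)}\big\}\Big\}.$$

For the lower bound, we may assume that $B\le n^C$, since otherwise the full-data term dominates. The risk $\mathcal R$ is nonincreasing in $k$. For each fixed $j$ and $\eta$, Theorem 1 at batch size $\lceil n^\eta\rceil$ therefore gives
$$\mathcal R\ge(\log n)^{-C}\max\big\{n^{-\frac{2s}{2s+d}},\ (Bn^{\eta Lj})^{-\frac{2s}{2s+dD_j}}\big\}$$
for large $n$. Let $\eta\to0$ and then $j\to\infty$.

For the last assertion, let $u(x)=\cos2\pi x_1$. For a small $c$ and $|\theta|\le1$, take
$$r=cu,\qquad p(x'|x)=1+c\theta u(x)u(x').$$
These models belong to $\mathcal M$, and $V=cu/(1-a\theta)$ with $a=c\gamma/2$. For any replay estimator with worst-case risk $\varepsilon^2$, the function
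$$f(\theta)=\tfrac2c(1-a\theta)\,\mathbb E_\theta\langle\hat V,u\rangle-1$$
is a polynomial of degree at most $kL+1$. It is bounded by $C\varepsilon$ on $[-1,1]$, and $f(1/a)=-1$.

Chebyshev's extremal inequality states that $|f(x)|\le(2x)^{\deg f}\max_{[-1,1]}|f|$ for $x\ge1$. Hence $1\le C\varepsilon(2/a)^{kL+1}$, and so $\varepsilon^2\ge e^{-Ck}$. ∎
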